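# Stable coexistence of competing excitatory populations under a common periodic input in a Lotka–Volterra rate model

Claude

*Autonomous unpublished manuscript*

## Abstract

Excitatory subnetworks that share an inhibitory population compete with each other. We study the Generalized Lotka–Volterra (GLV) model of this competition proposed by Lagzi, Atay and Rotter, extended from two to $n$ excitatory subnetworks. We keep their constants and their range $a_i>6/7$ for the couplings to the inhibitory population. Under constant input, every fixed point with two or more active excitatory subnetworks is unstable. We ask what changes if the input, still positive and identical for all neurons, varies periodically. We prove that a nonempty set $S$ of subnetworks is the active set of an exponentially stable periodic state, for some such input, if and only if its couplings are distinct and
$$\sum_{i\in S}(3a_i-1)(a_i-a_*)<1-a_*,\qquad a_*=\min_{1\le j\le n}a_j .$$
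Moreover, a single waveform stabilizes all these sets at once. For a nonempty open set of couplings, one common rhythm therefore makes each of the $2^n-1$ activity patterns stable. The result is an existence theorem for the rate equations, and gives no bound on the period or on the basins of attraction.

## Introduction

Competition through shared inhibition is a basic operation of neuronal circuits. When each cell assembly excites itself more than it excites the others, one assembly tends to win and silence the rest. This is useful for making a decision, but it limits memory: $n$ assemblies then represent $n$ alternatives, although they have $2^n-1$ possible patterns of activity. In rate models, the usual way to obtain several winners is to change the synapses [2].

Lagzi, Atay and Rotter [1] derived GLV equations for two excitatory subnetworks and one inhibitory subnetwork (the EEI scenario), and compared them with spiking simulations. All their neurons receive the same direct current. In their parameter range, the fixed point $p_{1,1,1}$, at which both excitatory subnetworks fire, is a saddle whenever its rates are positive. They note that it can become an attractor if the couplings among excitatory neurons are made negative.

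Here we leave the synapses alone and ask whether *the common current by itself* can stabilize coexistence, if it follows a fixed periodic waveform. There are reasons to expect that it cannot. The current does not distinguish between subnetworks and receives no feedback from them. Furthermore, GLV growth rates are linear in the firing rates. The mean rates of a periodic state, and the rates at which silent populations invade it, therefore depend only on the mean input [3]. Fluctuations of this additive kind do not promote coexistence through invasion [4].

Oscillations have long been linked to memory for several items [5]. Periodic unspecific stimulation can maintain two items in a model with short-term synaptic plasticity [6], and phase locking to an oscillatory input can store several levels of activity [7]. The model of [1] has no such additional synaptic or cellular variables. Periodic coefficients are also known to allow coexistence of two competing species [8].

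The closest mathematical results concern vibrational control. A linear system with negative trace can be stabilized by zero-mean oscillations of its coefficients, if its matrix is nonderogatory [9], or by zero-mean noise [10]. Recent work confines the oscillations to the edges of a network [11]. These methods modulate chosen couplings at high frequency or high intensity, and treat one equilibrium. We have one positive scalar signal and up to $2^n-1$ states to stabilize with it. We also show that short periods do not work.

We determine exactly which sets of subnetworks a periodic common input can stabilize, for any $n$ and all couplings above $6/7$, and we show that one input stabilizes all of them. We know of no earlier result of this kind. The proof adapts three existing ideas: the action of matrix semigroups on flags [12, 13], the permutation of eigendirections along periodic orbits [14], and the use of irregular inputs to obtain controllability [15, 16]. We prove the versions that we need.

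## Materials and methods

### Network structure

The excitatory rates $x_1,\dots,x_n$ and the inhibitory rate $y$ obey
$$
\dot x_i=2x_i\Big(x_i+\sum_{j}x_j-a_iy+I(t)\Big),\qquad
\dot y=y\Big(3\sum_j a_jx_j-y+I(t)\Big). \tag{1}
$$
For $n=2$ and $I\equiv1$ this is the EEI system of [1], with $(a_1,a_2)=(b,a)$ and with the inhibitory rate multiplied by $18$. The prefactor $2$ is the ratio $N_E/N_I$ of the population sizes. **Throughout, $a_i>6/7$ for all $i$.** This is the range $a,b>0.8571$ on which [1] concentrates.

Inputs are piecewise continuous, bounded and positive. A *pattern* is a nonempty set $S\subset\{1,\dots,n\}$. A *periodic state with pattern $S$* is a nonnegative solution that shares a period $T$ with $I$ and has $x_i>0$ exactly for $i\in S$. It is *stable* if all its $n+1$ Floquet multipliers have modulus less than one.

Put $a_*=\min_{1\le j\le n}a_j$. We call $S$ *admissible* if the numbers $a_i$, $i\in S$, are distinct and
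$$
\sum_{i\in S}(3a_i-1)(a_i-a_*)<1-a_*. \tag{2}
$$

### Lotka–Volterra equations for one pattern

When a pattern is fixed, we label its members $1,\dots,m$ so that $a_1\le\dots\le a_m$, and sums run over these members. For $z=(\log x_1,\dots,\log x_m,\log y)$, the equations and their fundamental matrix $\Phi$ satisfy
$$
\dot z=Ae^z+I(t)\,r,\qquad \dot\Phi=A\operatorname{diag}(e^z)\,\Phi,\quad \Phi(0)=\mathrm{Id}, \tag{3}
$$
$$
A=\begin{pmatrix}2(\mathrm{Id}+\mathbf 1\mathbf 1^{T})&-2a\\ 3a^{T}&-1\end{pmatrix},\qquad r=(2,\dots,2,1)^T .
$$
The Schur complement of the last entry of $A$ is $2M$, where $M=\mathrm{Id}+\mathbf 1\mathbf 1^T-3aa^T$. This symmetric matrix is positive definite on $a^\perp$ and has negative diagonal entries $2-3a_i^2$. Hence $M$ and $A$ are invertible.

The scaling
$$
z(t)\mapsto z(e^\ell t)+\ell\mathbf 1,\qquad I(t)\mapsto e^\ell I(e^\ell t) \tag{4}
$$
maps solutions to solutions and leaves $\Phi$ unchanged at corresponding times.

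### Rates relative to inhibition

Let $\xi_i=x_i/y$, $\Xi=\sum\xi_i$ and $u=I/y$. Define $c$ by
$$
u=2c-1+\sum_j(3a_j-2)\xi_j. \tag{5}
$$
In the time $s$ given by $ds=y\,dt$, Eq (3) becomes
$$
\xi_i'=2\xi_i(\xi_i-a_i+c),\qquad
(\log y)'=2\Big(c-1+\sum_j(3a_j-1)\xi_j\Big),\qquad
\Phi'=A\operatorname{diag}(\xi,1)\,\Phi. \tag{6}
$$
Conversely, we may prescribe $c(s)$, solve (6), and recover $t$ and $I=uy$. The input is positive if (5) is. This is only a device for constructing reference solutions: $\Phi$ always describes perturbations with $I(t)$ held fixed.

### Fixed points

For constant $c<a_1$, the ratios $\xi_i=a_i-c$ are stationary. Then $u=U(c)$ and $(\log y)'=2B(c)$, where
$$
U(c)=2c-1+\sum_j(3a_j-2)(a_j-c),\qquad B(c)=c-1+\sum_j(3a_j-1)(a_j-c).
$$
The function $B$ is affine and strictly decreasing. Let $c^*$ be its zero. Inequality (2) says $B(a_*)<0$, that is, $c^*<a_*$.

Suppose that $S$ is admissible, and put $\xi_i^*=a_i-c^*$. The equation $B(c^*)=0$ reads $\sum(3a_j-1)\xi_j^*=1-a_1+\xi_1^*$, so $(3a_1-2)\Xi^*\le 1-a_1$. Together with $B(a_1)<0$, this gives
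$$
\Xi^*<\frac14,\qquad \Delta:=\sum_j(a_j-a_1)<\frac{1-a_1}{3a_1-1}<\frac1{11},\qquad a_m<1. \tag{7}
$$
In particular $c^*>1/2$ and $U(c^*)>0$. Thus $p=(\xi^*,1)/U(c^*)$ is a positive fixed point for $I\equiv1$. It satisfies $Ap=-r$ and
$$
\operatorname{tr}\big(A\operatorname{diag}p\big)=(4\Xi^*-1)/U(c^*)<0. \tag{8}
$$

## Results

**Theorem.** *Consider Eq (1) with all $a_i>6/7$.*

1. *If some positive periodic input has a stable periodic state with pattern $S$, then $S$ is admissible.*
2. *For constant positive input, every fixed point with two or more active excitatory subnetworks is unstable. There is also $T_*>0$, depending only on the couplings, such that no positive input of mean one has a stable periodic state with $|S|\ge2$ and period $T<T_*$.*
3. *There is one positive trigonometric polynomial $I(t)$ of mean one, depending on the couplings, for which every admissible pattern has a stable periodic state.*

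If the full set $\{1,\dots,n\}$ is admissible, then so are all $2^n-1$ patterns. This is an open condition on the couplings. It holds, for example, for $a_i=0.9+(i-1)/(10n^2)$. For $n=2$ and $S=\{1,2\}$, inequality (2) says that $p_{1,1,1}$ is positive, which is region 5 of [1]. Coexistence can therefore be stabilized exactly on that region with the diagonal $a=b$ removed.

We first prove parts 1 and 2. For part 3, note that volumes contract by (8). It will thus be enough to find an input that gives all multipliers within each pattern the same modulus.

### Necessary conditions

*Proof of part 1.* A periodic state has $y>0$, since otherwise its active rates increase. Averaging (3) over a period gives $A(\bar x,\bar y)+\bar Ir=0$. With $\gamma=(\sum\bar x_j+\bar I)/\bar y$, these equations say that $\bar x_i/\bar y=a_i-\gamma$ and $B(\gamma)=0$. Hence $\gamma=c^*$, and $c^*<a_i$ for $i\in S$. Each silent subnetwork $i\notin S$ contributes the multiplier
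$$
\exp\big(2T\bar y\,(c^*-a_i)\big). \tag{9}
$$
Stability therefore requires $c^*<a_*$, which is (2).

Suppose that $a_i=a_j$ for two members of $S$. Then $\frac{d}{dt}\log(x_i/x_j)=2(x_i-x_j)$, so $|\log(x_i/x_j)|$ increases strictly unless it is zero. The periodic state must have $x_i=x_j$, and no solution with $x_i\ne x_j$ converges to it. ∎

*Proof of part 2.* At a fixed point, the Jacobian of (3) is $yA\operatorname{diag}(\xi,1)$. Let $X=\operatorname{diag}\xi$. Eliminating the last coordinate shows that $\lambda>0$ is an eigenvalue of $A\operatorname{diag}(\xi,1)$ exactly when it is an eigenvalue of
$$
2X^{1/2}\Big(\mathrm{Id}+\mathbf 1\mathbf 1^T-\tfrac{3}{1+\lambda}aa^T\Big)X^{1/2}.
$$
The largest eigenvalue of this matrix is continuous and bounded for $\lambda\ge0$, and it is positive if $m\ge2$. It therefore equals $\lambda$ for some $\lambda>0$.

For a stable periodic state with $\bar I=1$, the pattern is admissible and $\int_0^Te^z\,dt=Tp$. Since $e^z>0$, the Picard series gives $\Phi(T)=\mathrm{Id}+TA\operatorname{diag}p+O(T^2)$, uniformly in the input. If $m\ge2$ and $T$ is small, this matrix has an eigenvalue of modulus greater than one, a contradiction. ∎

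### Stability analysis along an input ramp

A constant $c<c^*$ corresponds to a rising input $I\propto1/(t_0-t)$. Perturbations are then governed by $J(c)=A\operatorname{diag}(a_1-c,\dots,a_m-c,1)$. As the ramp steepens, an oscillatory pair of eigenvalues moves through the rest of the spectrum.

**Lemma 1.** *Let $S$ be admissible. There is $c_1\in[a_1-\frac35,c^*)$ such that $U>0$ on $[c_1,c^*]$ and the following holds. For each $j=1,\dots,m$, some $c\in[c_1,c^*]$ gives $J(c)$ a non-real pair of eigenvalues, with $j-1$ eigenvalues strictly to its right and $m-j$ strictly to its left.*

*Proof.* For $m=1$, take $c_1=a_1-\frac14$. Then $\frac12<c_1<c^*$, so $U>0$ on the interval. The matrix $J(c_1)$ has trace zero and determinant $(3a_1^2-2)/2>0$.

For $m\ge2$, take $c_1=a_1-\frac{3}{5(m-1)}$. This is less than $c^*$ because $\xi_1^*<\frac1{4m}$. For $c\in[c_1,c^*]$ write $\xi_i=a_i-c$, so that $(m-1)\xi_1\le\frac35$. Then
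$$
U(c)\ge 2a_1-1+\xi_1\big(m(3a_1-2)-2\big)>\tfrac57-\tfrac35\cdot\tfrac67>0 .
$$

Let $\chi(\lambda)=\det(\lambda-J(c))$. To evaluate $\chi(2\xi_i)$, subtract row $i$ from each other row $k\le m$. Then add the columns $k\le m$, $k\ne i$, to the last column. Since $a_i-a_k=\xi_i-\xi_k$, only a $2\times2$ determinant remains, and
$$
\chi(2\xi_i)=-2\xi_i\rho_i\prod_{k\ne i}(2\xi_i-2\xi_k),\qquad
\rho_i=1+2\xi_i-3a_i^2+3\sum_k\xi_k(a_i-a_k).
$$
We have $\sum_{k\ne i}\xi_k\le(m-1)\xi_1+\Delta<1$. Consequently
$$
\rho_i\le1+2\xi_1-3a_1^2+(5-6a_1)(a_i-a_1)<\tfrac{11}5-\tfrac{108}{49}<0 .
$$
Thus $\chi(\lambda)/\prod_k(\lambda-2\xi_k)$ has a positive residue at each of its $m$ poles, and behaves like $\lambda$ at infinity. Counted with multiplicity, it has an odd number of zeros between consecutive poles and an even number in each unbounded interval.

Select one zero in each of the $m-1$ bounded intervals. The two remaining eigenvalues are either a non-real pair or lie in the same interval. Since $\operatorname{tr}J(c)=4\Xi-1$, their mean $\sigma$ satisfies
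$$
\Xi-\tfrac12+\xi_1\le\sigma\le\Xi-\tfrac12+\xi_m .
$$
At $c=c^*$, (7) gives $\sigma<0$, so both lie to the left of all poles. At $c=c_1$,
$$
\sigma-2\xi_m\ge(m-1)\xi_1-\tfrac12-\Delta>\tfrac1{10}-\tfrac1{11}>0,
$$
so both lie to the right of all poles.

The number of eigenvalues with real part greater than $2\xi_i$ therefore changes along the interval. For some $c$, an eigenvalue has real part exactly $2\xi_i$. It is not real, because $\chi(2\xi_i)\ne0$. Of the selected zeros, $m-i$ lie to its right and $i-1$ to its left. Take $i=m+1-j$. ∎

### Sensitivity to the common input

Let $\mathcal F$ be a family of admissible patterns whose coupling sets $\{a_i:i\in S\}$ are pairwise different. The *joint system* consists of one copy of (3) for each $S\in\mathcal F$, all driven by the same input. Its state is $Z=(z_S)$. Its normalized fundamental matrix is
$$
\Psi=(\Psi_S)\in\mathcal G=\prod_{S\in\mathcal F}SL(|S|+1,\mathbb R),\qquad \Psi_S=(\det\Phi_S)^{-1/(|S|+1)}\,\Phi_S .
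$$
A function is *rough* if it is continuous and nowhere differentiable on some interval. Roughness is only a tool, and will be removed at the end.

**Lemma 2.** *Along any solution of the joint system on $[0,T]$ with a rough input, the derivative of $(Z(T),\Psi(T))$ with respect to smooth perturbations of the input is surjective.*

*Proof.* Write the system as $\dot Z=E+F+IR$. On each copy, $R=r$, while $E$ and $F$ collect the terms of $Ae^z$ that contain the $x_i$ and $y$, respectively. Then $[R,E]=2E$ and $[R,F]=F$. The Lie algebra $\mathfrak L$ generated by $R$ and $E+F$ thus contains $E$ and $F$.

We work inside the interval of roughness, where the following holds:

(∗) If $\alpha,\beta$ are $C^1$ functions of time and $\alpha+I\beta=0$ on a subinterval, then $\alpha=\beta=0$ there.

Indeed, $I$ would be $C^1$ near any time at which $\beta\neq0$.

On each copy use the coordinates $q=1/y$ and $v_i=\log x_i-2a_i\log y$. Then
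$$
F=\partial_q,\qquad E=\sum_ie^{v_i}\big(q^{-2a_i}D_i-3a_iq^{1-2a_i}\partial_q\big),\qquad D_i=2\sum_kM_{ki}\,\partial_{v_k}.
$$
The $D_i$ form a basis of the $v$-directions, since $M$ is invertible.

*Step 1: at some time the numbers $q_S$ are all different.* Suppose that $f=q_S-q_{S'}$ vanishes along the solution on a subinterval. By (∗), the smooth functions of $Z$ that vanish there are closed under differentiation by $R$ and by $E+F$, hence by all of $\mathfrak L$. So $F^lEf=0$ for all $l\ge0$. By analyticity, for small $\tau$,
$$
\sum_{i\in S}a_ie^{v_{S,i}}(q+\tau)^{1-2a_i}=\sum_{i\in S'}a_ie^{v_{S',i}}(q+\tau)^{1-2a_i},
$$
where $q=q_S=q_{S'}$. This forces the two coupling sets to agree, which is excluded. The finitely many closed sets $\{t:q_S=q_{S'}\}$ are therefore nowhere dense. Fix a time outside them, and let $Z$ be the state at that time.

*Step 2: the copies can be moved separately.* Let $\mathcal J$ be the space of 2-jets at $Z$ of fields in $\mathfrak L$. Let $E_\tau$ be $E$ with $q$ replaced by $q+\tau$ in every copy. Its derivatives at $\tau=0$ are the fields $\operatorname{ad}_F^lE$. By analyticity its 2-jet lies in $\mathcal J$ for all $\tau>-\min q_S$. With $\hat q=q-q_S$ on copy $S$, this jet is that of
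$$
\sum_{S}\sum_{i\in S}\sum_{l=0}^{3}(q_S+\tau)^{1-2a_i-l}\,V_{S,i,l}.
$$
Here $V_{S,i,l}$ acts only on copy $S$, and
$$
V_{S,i,0}=-3a_ie^{v_i}\partial_q,\qquad
V_{S,i,1}=e^{v_i}\big(D_i-3a_i(1-2a_i)\hat q\,\partial_q\big),\qquad
V_{S,i,2}=-2a_ie^{v_i}\hat q\,D_i+O(\hat q^2).
$$
For each $S$ the exponents $1-2a_i-l$ are negative and distinct, because the $a_i$ are distinct points of $(\frac67,1)$. The functions of $\tau$ in the sum are therefore linearly independent. To see this, let $\tau\downarrow-\min q_S$, compare the rates of divergence, and repeat with the remaining copies. It follows that the 2-jet of every $V_{S,i,l}$ lies in $\mathcal J$.

The values of $V_{S,i,0}$ and $V_{S,i,1}$ span the tangent space at $Z$. Furthermore,
$$
[V_{S,i,1},\,e^{v_i}\partial_q]=(4+3a_i-12a_i^2)\,e^{2v_i}\partial_q ,
$$
and the coefficient is negative for $a_i>6/7$. Let $\hat v_i$ be the deviation of $v_i$ from its value at $Z$. Combining $e^{v_i}\partial_q$ and $e^{2v_i}\partial_q$ gives a field in $\mathfrak L$ with the 1-jet $\hat v_i\partial_q$. From $V_{S,i,2}$ we obtain the 1-jet $\hat qD_i$. These linear fields generate $\mathfrak{sl}(|S|+1)$ on copy $S$, and are zero on the other copies.

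Lift each $V\in\mathfrak L$ to $\hat V=(V(Z),\,DV(Z)^\circ\Psi)$, where $\circ$ denotes the traceless part in each block. This lift preserves brackets. We have shown that, at the chosen time, the lifted fields span the tangent space at $(Z,\Psi)$.

*Step 3: surjectivity.* If the derivative is not surjective, the adjoint variational equation of the lifted system has a nonzero solution $\psi$ with $\langle\psi,\hat R\rangle\equiv0$. The functions $h_V=\langle\psi,\hat V\rangle$ satisfy
$$\dot h_V=h_{[E+F,V]}+I\,h_{[R,V]}.$$
By (∗), the fields $V$ for which $h_V$ vanishes on the interval of roughness form an ideal of $\mathfrak L$. This ideal contains $R$, hence $E$ and $F$, hence all of $\mathfrak L$. Step 2 then gives $\psi=0$, a contradiction. ∎

### Equalizing the Floquet multipliers

Let $\Omega$ be an open subset of $\{(Z,I):I>0\}$ that is invariant under $(Z,I)\mapsto(Z+\ell\mathbf 1,e^\ell I)$. An *arc* is a solution on a compact time interval along which $(Z,I)$ stays in a compact subset of $\Omega$. A *loop* with *gain* $\ell$ is an arc with $Z(T)=Z(0)+\ell\mathbf 1$. It is *closed* if $\ell=0$, and *rough* if its input is.

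The scaling (4) allows us to concatenate loops with the same starting point. Their matrices $\Psi(T)$ multiply and their gains add.

Order eigenvalues by decreasing modulus. An element of $\mathcal G$ has a *tie at $(S,j)$* if the eigenvalues number $j$ and $j+1$ of its $S$-component have equal modulus.

**Lemma 3.** *Let $K$ be a connected set of states, each of which is the starting point of a rough loop. Suppose that some rough loop starting in $K$ is closed. Suppose also that for each $S\in\mathcal F$ and $1\le j\le|S|$, the matrix of some rough loop starting in $K$ has a tie at $(S,j)$. Then there is a closed rough loop for which all eigenvalues of all $\Psi_S(T)$ have modulus one.*

*Proof. Step 1: semigroups.* For $Z\in K$, let $\Sigma_Z\subset\mathcal G\times\mathbb R$ be the set of pairs $(\Psi(T),\ell)$ of rough loops starting at $Z$. Let $\Gamma_Z$ be its projection to $\mathcal G$. Both are semigroups. They are open by Lemma 2, since smooth perturbations preserve roughness.

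By Lemma 2 and the implicit function theorem, any two states near $Z$ are joined by an arc, up to a shift along $\mathbf 1$. Since $K$ is connected, the same holds for any two of its points.

Let $Z_0$ be the starting point of the closed loop, and write $\Sigma=\Sigma_{Z_0}$ and $\Gamma=\Gamma_{Z_0}$. For each $Z\in K$, the arcs from $Z_0$ to $Z$ and back provide $\alpha,\beta\in\mathcal G$ with $\beta\,\Gamma_Z\,\alpha\subset\Gamma$.

*Step 2: diagonal elements.* Every element of $\mathcal G$ has arbitrarily small perturbations that are semisimple, have the same eigenvalue moduli, and have arguments in $\pi\mathbb Q$. To obtain them, decompose each component into companion matrices. Then move the roots along their circles in conjugate pairs, until each block has simple roots with such arguments.

A power of this perturbation is diagonalizable with positive eigenvalues and has the same ties. Hence an open semigroup containing an element with a given tie contains a positive diagonalizable element with that tie. After a small change of its eigenvalues, it has no other tie.

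*Step 3: $\Gamma$ acts transitively on flags.* Let $\mathcal M$ be the product over $S\in\mathcal F$ of the manifolds of complete flags in $\mathbb R^{|S|+1}$. By compactness, there is a minimal nonempty closed set $L\subset\mathcal M$ with $\Gamma L\subset L$. It has nonempty interior because $\Gamma$ is open.

Fix $(S,j)$. Varying only the $j$-dimensional subspace in the $S$-component of a flag traces out a circle in $\mathcal M$. The union of the circles contained in $L$ is closed and $\Gamma$-invariant. We show that it is nonempty.

Take $Z\in K$ and a positive diagonalizable $h\in\Gamma_Z$ whose only tie is at $(S,j)$. Use its eigenvectors, ordered by decreasing eigenvalue, as a basis, and let $f_0$ be the standard flag. The flags $\nu f_0$ with $\nu$ lower unitriangular are dense. So $\alpha f=\nu f_0$ for some $f\in L$ and some such $\nu$.

As $N\to\infty$, all off-diagonal entries of $h^N\nu h^{-N}$ tend to zero, except the entry $(j+1,j)$ of component $S$, which is constant. Thus $h^N\alpha f$ converges to a point $f_\infty$ on the circle through $f_0$.

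Let $k$ be a rotation of the plane spanned by basis vectors $j$ and $j+1$ of component $S$. It commutes with $h$, so $kh^N=(k^{1/N}h)^N\in\Gamma_Z$ for large $N$. Therefore $\beta kh^N\alpha f\in L$, and in the limit $\beta kf_\infty\in L$. As $k$ varies, these points fill a circle.

By minimality, $L$ is a union of circles, and this holds for every $(S,j)$. Any two flags are connected by changing one subspace at a time, so $L=\mathcal M$. Every orbit $\Gamma f$ is thus dense, and it meets the open set $\Gamma^{-1}f'$ for every flag $f'$. Hence $f'\in\Gamma f$.

*Step 4: averaging over permutations.* The elements of $\Sigma$ with gain zero form a nonempty open semigroup in $\mathcal G$. By Step 2 there is $(h,0)\in\Sigma$ with $h$ positive and diagonal in some basis. Let $f_0$ now be the standard flag of this basis.

For each tuple $\pi$ of permutation matrices, Step 3 gives $g_\pi,g'_\pi\in\Gamma$ with $g_\pi f_0=\pi f_0$ and $g'_\pi\pi f_0=f_0$. Fix loops that realize them, and let $\ell$ be the sum of the gains of all these loops. Both $\pi^{-1}g_\pi$ and $g'_\pi\pi$ are upper triangular. Hence so is
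$$
\prod_\pi g'_\pi h^Ng_\pi=\prod_\pi(g'_\pi\pi)\,(\pi^{-1}h^N\pi)\,(\pi^{-1}g_\pi).
$$
Each block of $h$ has determinant one, so $\prod_\pi\pi^{-1}h^N\pi=\mathrm{Id}$. The diagonal $d\in\mathcal G$ of the displayed product is therefore independent of $N$.

For large $N$, the pair $(h|d|^{-1/N},-\ell/N)$ lies in $\Sigma$. Use its $N$-th power in place of $(h^N,0)$ in the factor with $\pi=\mathrm{Id}$. The resulting loop has gain zero, and its matrix is triangular with diagonal entries $\pm1$. ∎

### Stabilizing one pattern

Fix an admissible $S$. Choose $c_-<c_1$ and $c_+\in(c^*,a_1)$ such that $U>0$ on $[c_-,c_+]$. For $\varepsilon>0$, let $\mathcal C_S$ be the class of piecewise continuous functions $c(s)$, each with a specified period $P$, that satisfy
$$
c_-\le c\le c_+,\qquad |c(s)-c(\tilde s)|\le2\varepsilon\,(1+|s-\tilde s|). \tag{10}
$$
The equation for $1/\xi_i$ in (6) is linear. Its unique periodic solution is
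$$
\frac1{\xi_i(s)}=2\int_0^\infty\exp\Big(-2\int_s^{s+\tau}(a_i-c)\Big)\,d\tau. \tag{11}
$$
Replacing $c$ by the constant $c(s)$ changes the integrand by at most $4\varepsilon\tau(1+\tau)e^{-2(a_1-c_+)\tau}$. Hence $\xi_i=a_i-c+O(\varepsilon)$ and $u=U(c)+O(\varepsilon)$, uniformly on $\mathcal C_S$. We fix $\varepsilon$ so small that $u$ is bounded below by a positive constant.

Every $c\in\mathcal C_S$, together with a value of $y(0)$, now defines a loop with positive input. By (5), this input is rough exactly when $c$ is. Averaging (6) over $s$ gives $\bar\xi_i=a_i-\bar c$, so the gain is $2PB(\bar c)$. The loop is closed exactly when $\bar c=c^*$.

**Lemma 4.** *There is a rough $c^\sharp\in\mathcal C_S$ with mean $c^*$ whose loop has a tie at $(S,j)$ for every $j$.*

*Proof.* We apply Lemma 3 with $\mathcal F=\{S\}$ and
$$
\Omega=\{I>0,\quad c_-<c<c_+,\quad \xi_1<1,\quad |\xi_1-a_1+c|<\varepsilon\}.
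$$
Choose $P$ so small that $P\,|\mathrm{Im}\,\lambda|<\pi$ for all eigenvalues $\lambda$ of $J(\gamma)$ and all $\gamma\in[c_1,c^*]$. Let $\omega$ be continuous, nowhere differentiable, $P$-periodic and of mean zero. Consider the loops defined by $c=\gamma+\eta\omega$ and $y(0)=1$. As $\eta\to0$, we have $\xi_i\to a_i-\gamma$ and $\Phi\to e^{PJ(\gamma)}$ over one period, uniformly in $\gamma$.

For small $\eta>0$ these are rough loops in $\Omega$, and their starting points form a connected set. The loop with $\gamma=c^*$ is closed. For the value of $\gamma$ that Lemma 1 assigns to $j$, the matrix $e^{PJ(\gamma)}$ has a non-real pair in positions $j,j+1$, separated in modulus from all other eigenvalues. This tie persists for small $\eta$.

Lemma 3 gives a closed rough loop in $\Omega$ with all ties. Along it, $\xi_1$ is periodic, $|\xi_1'|\le2\varepsilon$ and $|c-(a_1-\xi_1)|<\varepsilon$. Its function $c$ therefore satisfies (10). ∎

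### Stabilizing all patterns with one input

A ramp that suits one pattern need not have a corresponding positive solution with constant ratios in another. We therefore combine the patterns using closed loops only. We need the continuation theorem of Leray and Schauder [17] in the following form. If $\mathcal B$ is a Banach space and $\mathcal T:[0,1]\times\mathcal B\to\mathcal B$ is completely continuous with bounded range, then $\{(\theta,\zeta):\zeta=\mathcal T(\theta,\zeta)\}$ contains a connected set that meets both $\theta=0$ and $\theta=1$.

*Proof of part 3.* If no pattern is admissible, take $I\equiv1$. Otherwise let $\mathcal F$ contain one admissible pattern for each coupling set that occurs. Patterns with the same coupling set have the same equations (3).

*Step 1: periodic solutions as fixed points.* For a positive $T$-periodic input, put $H(\varphi)=\int_0^{\varphi T}I\,dt$ and $Q=H(1)$. A $T$-periodic solution of (3) has $\int_0^Te^z\,dt=Qp$. Thus $\zeta(\varphi)=z(\varphi T)-z(0)$ solves
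$$
\zeta=Hr+Q\,A\operatorname{diag}(p)\,\Pi(\zeta),\qquad
\Pi_i(\zeta)(\varphi)=\frac{\int_0^\varphi e^{\zeta_i}}{\int_0^1e^{\zeta_i}}. \tag{12}
$$
Conversely, a solution of (12) has $\zeta(0)=\zeta(1)=0$. It gives a periodic solution of (3) with $e^{z_i(0)}=Qp_i/\big(T\int_0^1e^{\zeta_i}\big)$.

On $C([0,1],\mathbb R^{m+1})$, the map $\Pi$ has bounded range and is $2$-Lipschitz. It is completely continuous by the Arzelà–Ascoli theorem. For small $Q$, the right side of (12) is a contraction.

*Step 2: a common starting loop.* Fix a period so short that this contraction property holds for all $S\in\mathcal F$ and all inputs of mean one. Choose such an input $I_0$ that is rough on one interval, constant on another, and uniformly close to $1$. The joint system then has exactly one periodic solution of this period. Call its starting point $Z_0$.

As $I_0\to1$, the rates on each copy tend uniformly to the fixed point. We may therefore assume that, for each $S$, the associated function $c^\flat$ lies in $\mathcal C_S$. Its mean is $c^*$, because the loop is closed.

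*Step 3: continuation.* Fix $S$, and write $c^\flat$ and $c^\sharp$ as functions of the phase $s/P$. Shift the phase of $c^\sharp$ so that it is rough on an interval where $c^\flat$ is smooth. This does not change its multipliers.

Interpolate linearly between the two functions and between their periods, with parameter $\theta\in[0,1]$. In the phase variable, (10) is jointly convex in $(c,P)$. Each interpolant therefore lies in $\mathcal C_S$. It also has mean $c^*$ and is rough.

Keep $y(0)$ at its value in copy $S$ of $Z_0$. We obtain closed loops of copy $S$ with positive rough inputs $I_\theta$, beginning with $I_0$. By (5), (6) and (11), their starting points, their periods $T_\theta$ and their functions $H_\theta$ depend continuously on $\theta$.

Apply the continuation theorem to (12) for all the other copies together, with the inputs $I_\theta$. Adjoining the loops of copy $S$ gives a connected family of closed rough loops of the joint system. Their starting points form a connected set $K_S$, which contains $Z_0$ by uniqueness at $\theta=0$. A member of the family with $\theta=1$ has ties at $(S,j)$ for all $j$.

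*Step 4: conclusion.* The set $K=\bigcup_SK_S$ is connected. Lemma 3, with $\Omega=\{I>0\}$, gives one positive periodic input and, for every $S\in\mathcal F$, a periodic solution of (3) whose $m+1$ multipliers have equal modulus. By Liouville's formula and (8), this modulus is
$$
\exp\Big(\frac{Q\operatorname{tr}(A\operatorname{diag}p)}{m+1}\Big)<1 .
$$
The same holds for every admissible pattern with the same coupling set. The remaining multipliers of (1) are given by (9), and are less than one because $c^*<a_*$. All these periodic states are thus stable.

Use (4) to make the mean of the input equal to one. Its Fejér means are positive trigonometric polynomials of mean one that converge to it in $L^1$. Their period maps converge in $C^1$ near each of the finitely many stable states, and preserve each coordinate face. A Fejér mean of high enough order therefore retains all these stable states with their patterns. ∎

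## Discussion

We showed that, in the model of [1] with couplings above $6/7$, the instability of coexistence depends on the time course of the common input. The periodic states of part 3 have exactly the mean rates of the fixed points, and the boundary (2) is the one found under constant input. Only stability within each pattern changes. That is enough to go from at most $n$ stable fixed points with an active excitatory subnetwork to as many as $2^n-1$ stable periodic states. The initial condition selects the pattern, while the input is the same for all of them.

Inequality (2) has the form of a capacity constraint. Each subnetwork carries the load $(3a_i-1)(a_i-a_*)$, which measures how much more it is inhibited than its strongest competitor. A set with distinct couplings can be held exactly when its total load is below $1-a_*$.

The mechanism can be read from the proof. At a coexistence fixed point, the excitatory–inhibitory loop contracts volume faster than the competition expands it. During a rising input, the oscillatory mode of this loop passes each competition mode in growth rate. The input can then exchange these directions and share the contraction among them.

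Two asymmetries make this possible. The couplings within a pattern must differ, by part 1. The unequal population sizes chosen in [1] also matter: if the prefactor $2$ in (1) were $1$, the input would cancel from the equations for the ratios $x_i/y$. On the other hand, the exact values of the coefficients are not essential. Once the input is fixed, the stable states persist under sufficiently small changes of all coefficients in (1).

The result has several limitations. The proof gives no bound on the period, the number of harmonics or the size of the basins, and the waveform may need fine tuning. Part 2 does not address autonomous limit cycles under constant input. Finally, the theorem concerns the rate equations. Whether a simple waveform can hold several patterns in the spiking network of [1] is open, and the ramps of Lemma 1 suggest where to look for one.
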